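# Exact Small-Penalty Thresholds of Parallel Decomposition Methods for Almost All Bounded Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-based parallel decomposition methods converge when a certain quadratic form is positive definite, and this condition is sharp in the worst case. We find the threshold for an individual problem with bounded domain, when the penalty is small and its ratios to the proximal parameters are fixed. For every convex objective, and for almost every linear term and interior right-hand side, the form matters only on one subspace. If it is positive definite there, the iterates converge linearly from every starting point for all small penalties. If it takes a negative value there, a cycle of period two exists for every penalty. For bounded polyhedral problems we obtain a necessary and sufficient condition with no exceptional data. On principal component pursuit with redundant bounds, an incoherent matrix of small rank and random corruptions of density $\alpha<1/4$, the method without proximal terms has a sharp transition at $\alpha=1/9$. On sparse Gaussian basis pursuit, the new parameters reduce the iteration count by an unbounded factor.

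## 1. Introduction

We study the separable convex program

$$\min\ f(x)=\sum_{i=1}^p f_i(x_i)\qquad\text{s.t.}\quad Ax=\sum_{i=1}^pA_ix_i=b,\tag{1}$$

where $A\in\mathbb R^{m\times N}$ and each $f_i$ is closed, proper and convex. Constraints on a single block are included in $f_i$. We write $\mathcal X=\operatorname{dom}f$ and call (1) *bounded* if $\mathcal X$ is bounded.

For a penalty $\beta>0$, a dual step $\gamma\in(0,2)$ and a matrix $D=\operatorname{diag}(D_1,\dots,D_p)\succ0$, consider

$$\begin{aligned}x^{k+1}&=\arg\min_x\ f(x)-\langle\lambda^k-\beta(Ax^k-b),Ax\rangle+\tfrac\beta2\|x-x^k\|_D^2,\\ \lambda^{k+1}&=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{aligned}\tag{2}$$

The blocks are updated in parallel. With $\gamma=1$ and proximal parameters $r_i$, this covers both methods of He and Yuan [2].

- The first (FPDM), which contains the method of Chen and Teboulle [3], has $D_i=(r_i/\beta)I$.
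- The second (SPDM) has $D_i=A_i^TA_i+(r_i/\beta)I$. For $r_i=0$ it is the direct Jacobian splitting of the augmented Lagrangian method, which can diverge [8].

Put $w_i=\|A_iD_i^{-1/2}\|^2$. For two blocks, Ma, Ni, Zhu and Yu [1] replaced the requirement $w_1,w_2<1/2$ of [2] by $w_1+w_2<1$, and tested the larger range on stable principal component pursuit. He, Ma and Yuan [4] later proved convergence whenever

$$Q(h):=\|h\|_D^2-\theta\|Ah\|^2>0\quad\text{for all }h\ne0,\qquad\theta:=\frac{2+\gamma}4,\tag{3}$$

and showed that $\theta$ cannot be reduced; see also [5]. Related ranges for the Chambolle–Pock method are in [6, 7].

Condition (3) ignores the objective, so it does not say which parameters work for a given problem. We answer this question for small $\beta$, with $D$ and $\gamma$ held fixed. Thus $\beta$ and the $r_i$ are scaled together, and the products of primal and dual step sizes, which are what (3) restricts, do not change. The results are the following.

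(i) For every $f$ with bounded domain, and almost every added linear term and $b\in\operatorname{int}A\mathcal X$, there is a subspace $H$ that determines the threshold. If $Q$ is positive definite on $H$, then (2) converges linearly from every start for all small $\beta$. If $Q$ takes a negative value on $H$, then (2) has a cycle for every $\beta$ (Theorem 8). For these data, it suffices at small $\beta$ that the $m$ largest $w_i$ sum to less than $1/\theta$, however many blocks there are (Corollary 9).

(ii) For every feasible bounded polyhedral problem, (2) converges from every start for some $\beta$ if and only if $Q$ is positive definite on an explicit subspace (Theorem 10).

(iii) For principal component pursuit with redundant bounds and a strict dual certificate, the exact range of FPDM at small penalty is
$$4r_1>3\beta,\qquad(4r_1-3\beta)(4r_2-3\beta)>9c^2\beta^2,$$
where $c$ is the cosine of an angle determined by the solution (Theorem 12). Condition (3) is the case $c=1$. In a standard random model with small rank, $c^2$ tends to the density of the corruptions (Corollary 13).

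(iv) For basis pursuit with a Gaussian matrix and a sufficiently sparse solution, no bounds are needed if the iteration starts at zero. With high probability, suitable new parameters give the average of $K$ iterates a relative error $O(1/K)$, uniformly in the dimensions. With a common proximal parameter satisfying (3), FPDM needs at least $\frac14\sqrt{N/m}$ iterations to halve the error (Theorem 15).

Several earlier ideas are used. The identity in Lemma 2 is a form of the calculation behind [4]. Han and Yuan [10] showed that strong convexity and a small penalty stabilize multiblock splitting. Deng, Lai, Peng and Yin [9] removed the proximal terms when the matrices $A_i$ are nearly orthogonal. Neither hypothesis holds in (iii). Active subspaces are known to govern *local* rates at classical step sizes [11, 12], whereas here a subspace governs *global* convergence beyond those step sizes. Restricted smoothness, which we use in (iv), comes from the analysis of gradient methods [13, 14]. The derivation of linear rates from a Lipschitz bound on the solution map follows Rockafellar [15].

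Section 2 introduces flat directions, Section 3 proves the general results, Section 4 treats the two applications, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Optimality Conditions and Flat Directions

Throughout, $(x^*,\lambda^*)$ is a KKT pair, so $Ax^*=b$ and $A^T\lambda^*\in\partial f(x^*)$. The Lagrangian gap

$$\varphi(x)=f(x)-f(x^*)-\langle\lambda^*,Ax-b\rangle$$

is a sum of nonnegative convex functions $\varphi_i(x_i)$ that vanish at $x^*$. The first line of (2) is equivalent to

$$A^T\big(\lambda^k-\beta(Ax^k-b)\big)-\beta D(x^{k+1}-x^k)\in\partial f(x^{k+1}).\tag{4}$$

We say that (2) *converges globally* if $(x^k,\lambda^k)$ tends to a KKT pair from every starting point. A *two-cycle* is an orbit of period two with $x^{k+1}\ne x^k$.

A sequence of pairs $x_j,x_j'\in\mathcal X$ with $t_j=\|x_j-x_j'\|>0$ is *flat* if

$$\varphi(x_j)+\varphi(x_j')=o(t_j^2),\qquad\|A(x_j+x_j')-2b\|=O(t_j).$$

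We do not require $t_j\to0$. The sequence is *balanced* if also $A(x_j+x_j')=2b$.

Let $K^+$ consist of zero and all multiples of limits of $(x_j-x_j')/t_j$ along flat sequences. Define $K^-\subset K^+$ in the same way from balanced flat sequences.

### 2.2. Some Known Results

We use the following constraint qualification:

**(CQ)** either $\operatorname{ri}\mathcal X$ contains a feasible point, or $f$ is polyhedral.

Under such a condition, every solution of a convex program with linear equality constraints has a multiplier [16, Section 28].

**Lemma 1** (Mignot [17]). *Let $\Sigma$ be a maximal monotone map on a Euclidean space. At almost every interior point $z$ of its domain, $\Sigma(z)$ is a single point and there is a matrix $J$ such that*
$$\sup_{\zeta\in\Sigma(z+\delta)}\|\zeta-\Sigma(z)-J\delta\|=o(\|\delta\|)\qquad(\delta\to0).$$

## 3. Theoretical Results on the Parameter Range

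### 3.1. A Sufficient Condition

Define
$$\mathcal V(u,y)=\tfrac1\gamma\|y\|^2+\|u\|_D^2-\tfrac\gamma2\|Au\|^2.$$

**Lemma 2.** *If $y'=y-\gamma Au'$ and $g=A^T(y-Au)-D(u'-u)$, then*
$$\mathcal V(u,y)-\mathcal V(u',y')=2\langle g,u'\rangle+Q(u'-u)+(1-\theta)\|A(u+u')\|^2.\tag{5}$$

*Proof.* Expand $2\langle g,u'\rangle$ using
$$\begin{aligned}2\langle y,Au'\rangle&=\tfrac1\gamma(\|y\|^2-\|y'\|^2)+\gamma\|Au'\|^2,\\-2\langle D(u'-u),u'\rangle&=\|u\|_D^2-\|u'\|_D^2-\|u'-u\|_D^2,\\\gamma\|Au'\|^2-2\langle Au,Au'\rangle&=\tfrac\gamma2(\|Au'\|^2-\|Au\|^2)+\theta\|A(u'-u)\|^2-(1-\theta)\|A(u+u')\|^2.\end{aligned}$$
The last identity uses $2\theta-1=\gamma/2$. ∎

Outside the range (3), both $Q$ and $\mathcal V$ may be indefinite. We compensate with the gap, through the function

$$W(x,x')=Q(x-x')+(1-\theta)\|A(x+x')-2b\|^2+\frac{\varphi(x)+\varphi(x')}\beta.$$

Write $u^k=x^k-x^*$ and $y^k=(\lambda^k-\lambda^*)/\beta$, and put

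$$E_k=\mathcal V(u^k,y^k)+\varphi(x^k)/\beta=\tfrac1\gamma\|y^k\|^2+W(x^k,x^*).$$

The next lemma does not use separability.

**Lemma 3.** *Whenever $x^k\in\mathcal X$, and in particular for $k\ge1$,*
$$E_{k+1}\le E_k-W(x^{k+1},x^k).\tag{6}$$
*Suppose that for some $\varepsilon>0$ and all $x,x'\in\mathcal X$,*
$$W(x,x')\ge\varepsilon\big(\|x-x'\|^2+\|A(x+x')-2b\|^2+\varphi(x)+\varphi(x')\big).\tag{7}$$
*Then (2) converges globally.*

*Proof.* Apply Lemma 2 to $(u^k,y^k)$ and $(u^{k+1},y^{k+1})$. By (4), $\beta g\in\partial\varphi(x^{k+1})$, so $\langle g,u^{k+1}\rangle\ge\varphi(x^{k+1})/\beta$. Substituting this in (5) gives (6).

Under (7), $E_k\ge\|y^k\|^2/\gamma+\varepsilon\|u^k\|^2$. Hence the iterates are bounded and $\sum_{k\ge1}W(x^{k+1},x^k)<\infty$. It follows that $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and $Ax^k\to b$. By (4), any cluster point $(\bar x,\bar\lambda)$ is a KKT pair.

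Let $\bar{\mathcal V}_k=\mathcal V(x^k-\bar x,(\lambda^k-\bar\lambda)/\beta)$. Lemma 2 and the monotonicity of $\partial f$ give
$$\bar{\mathcal V}_{k+1}\le\bar{\mathcal V}_k+\theta\|A(x^{k+1}-x^k)\|^2.$$
The last term is summable, and $\bar{\mathcal V}_k\to0$ along a subsequence. Thus $\limsup\bar{\mathcal V}_k\le0$. Since $A(x^k-\bar x)\to0$, this forces $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$. ∎

**Theorem 4.** *If $Q(h)>0$ for all nonzero $h\in K^+$, there is $\beta_0>0$ such that (7) holds, and (2) converges globally, for every $\beta<\beta_0$.*

*Proof.* We claim that for some integer $j\ge1$ and all $x,x'\in\mathcal X$,
$$Q(x-x')+\tfrac{1-\theta}2\|A(x+x')-2b\|^2+j\big(\varphi(x)+\varphi(x')\big)\ge\tfrac1j\|x-x'\|^2.$$
Otherwise, choose a violating pair $x_j,x_j'$ for every $j$. Necessarily $t_j=\|x_j-x_j'\|>0$. Since $|Q(x_j-x_j')|=O(t_j^2)$, the other two terms on the left are also $O(t_j^2)$. The sequence is therefore flat. A cluster point $h$ of $(x_j-x_j')/t_j$ is a unit vector in $K^+$ with $Q(h)\le0$, which is a contradiction.

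The claim gives (7) for every $\beta<1/j$. ∎

### 3.2. A Necessary Condition

**Lemma 5.** *Let (1) be bounded and satisfy (CQ). Suppose that some $x\ne x'$ satisfy $A(x+x')=2b$ and*
$$\Psi(x,x'):=f(x)+f(x')+\tfrac\beta2Q(x'-x)\le2f(x^*).$$
*Then (2) has a two-cycle.*

*Proof.* The function $\Psi$ is lower semicontinuous with bounded domain, so it attains its minimum subject to $A(x+x')=2b$. Feasible pairs with $x=x'$ have $\Psi\ge2f(x^*)$. Hence some minimizer $(x,x')$ has $h=x'-x\ne0$.

This pair also solves the convex program obtained by linearizing the quadratic term of $\Psi$ at $(x,x')$. That program inherits (CQ). With $G=D-\theta A^TA$, there is therefore a multiplier $\bar\lambda$ such that
$$A^T\bar\lambda-\beta Gh\in\partial f(x'),\qquad A^T\bar\lambda+\beta Gh\in\partial f(x).$$

Set $\lambda=\bar\lambda+\frac{\gamma\beta}4Ah$ and $\lambda'=\bar\lambda-\frac{\gamma\beta}4Ah$. Since $Ax'-b=b-Ax=\frac12Ah$,
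$$\lambda-\beta(Ax-b)=\bar\lambda+\theta\beta Ah,\qquad\lambda'=\lambda-\gamma\beta(Ax'-b).$$
By (4), one step of (2) maps $(x,\lambda)$ to $(x',\lambda')$. By symmetry, the next step maps it back. ∎

**Theorem 6.** *Let (1) be bounded and satisfy (CQ). If $Q(h)<0$ for some $h\in K^-$, then (2) has a two-cycle for every $\beta>0$.*

*Proof.* We may assume that $h$ is the limiting unit direction of a balanced flat sequence. Along that sequence,
$$\Psi(x_j,x_j')-2f(x^*)=\varphi(x_j)+\varphi(x_j')+\tfrac\beta2Q(x_j-x_j')=t_j^2\big(\tfrac\beta2Q(h)+o(1)\big).$$
This is eventually negative, so Lemma 5 applies. ∎

**Remark 7.** A restriction on $\beta$ cannot be avoided. Suppose that $\mathcal X$ is bounded and has a feasible interior point $x_0$, and that $Q(h)<0$ for some $h\in\mathbb R^N$. Apply Lemma 5 to $x_0\pm th$ with a fixed small $t$. It gives a two-cycle for all large $\beta$. For such problems, (3) is therefore, up to its boundary, the exact condition for convergence at *every* penalty.

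### 3.3. The Exact Threshold

We now show that the two conditions meet. Add a linear term to the objective:

$$\min\ f(x)-\langle v,x\rangle\qquad\text{s.t.}\quad Ax=b.\tag{8}$$

**Theorem 8.** *Let $\mathcal X$ be bounded. For Lebesgue almost every $(v,b)\in\mathbb R^N\times\operatorname{int}A\mathcal X$, there is a subspace $H=H_1\times\dots\times H_p$ of dimension at most $m$ such that the following holds for (2) applied to (8), for all $D$ and $\gamma$.*

*(a) If $Q$ is positive definite on $H$, there is $\beta_0>0$ such that the method converges globally and R-linearly for every $\beta<\beta_0$.*

*(b) If $Q(h)<0$ for some $h\in H$, the method has a two-cycle for every $\beta>0$.*

*Proof.* Let $\Sigma(v,b)$ be the set of KKT pairs of (8). The map $\Sigma$ is the inverse of the maximal monotone map $(x,\lambda)\mapsto(\partial f(x)-A^T\lambda,Ax)$. For $b\in\operatorname{int}A\mathcal X$, problem (8) has a solution and satisfies (CQ), so $(v,b)\in\operatorname{dom}\Sigma$.

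Fix $(v,b)$ at which Lemma 1 applies. Write $\Sigma(v,b)=(x^*,\lambda^*)$, let $\varphi$ be the gap of (8), and put
$$H=\{h:\ J(0,Ah)=(h,0)\}.\tag{9}$$
In words, moving $b$ along $Ah$ moves the solution along $h$ and leaves the multiplier unchanged, to first order. We show that $K^-=K^+=H$.

*Step 1: $H\subset K^-$.* Let $0\ne h\in H$, and choose $(x_\pm,\lambda_\pm)\in\Sigma(v,b\pm tAh)$ with $t\downarrow0$. Then
$$x_\pm=x^*\pm th+o(t),\qquad\lambda_\pm=\lambda^*+o(t),\qquad A(x_++x_-)=2b.$$
Since $A^T(\lambda_\pm-\lambda^*)\in\partial\varphi(x_\pm)$,
$$\varphi(x_\pm)\le\langle\lambda_\pm-\lambda^*,Ax_\pm-b\rangle=o(t^2).$$
These pairs form a balanced flat sequence with direction $h$.

*Step 2: $K^+\subset H$.* Take a flat sequence with $(x_j-x_j')/t_j\to h$.

We may assume $t_j\to0$. Indeed, otherwise boundedness gives a subsequence converging to distinct points $x,x'$ with $\varphi(x)=\varphi(x')=0$. By convexity, the pairs $x^*+(x-x^*)/j$ and $x^*+(x'-x^*)/j$ then form a flat sequence with the same direction.

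Let $z_j$ minimize $\varphi(z)+\frac12\|z-x_j\|^2$, and put $g_j=x_j-z_j$. Then $g_j\in\partial\varphi(z_j)$ and $\|g_j\|^2\le2\varphi(x_j)=o(t_j^2)$. Hence
$$(z_j,\lambda^*)\in\Sigma(v+g_j,Az_j),\qquad\|Az_j-b\|=O(t_j).$$
Lemma 1 yields
$$(x_j-x^*,0)=J(0,Ax_j-b)+o(t_j).$$
The same holds for $x_j'$. Subtracting and dividing by $t_j$ gives $h\in H$.

*Step 3: the structure of $H$.* By (9), $A$ is injective on $H$, so $\dim H\le m$.

Take a flat sequence with limit $h$, and a block $i$ with $h_i\ne0$. Replace every block of $x_j'$ except the $i$th by the corresponding block of $x_j$. Because all $\varphi_l$ are nonnegative, the new sequence is flat. Its direction is proportional to $(0,\dots,h_i,\dots,0)$. Thus $H$ is a product.

Theorems 4 and 6 now give (b) and the convergence in (a).

*Step 4: the rate.* By (4),
$$(x^{k+1},\ \lambda^k-\beta Au^k)\in\Sigma\big(v-\beta D(x^{k+1}-x^k),\ b+Au^{k+1}\big).$$
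Put $W_k=W(x^{k+1},x^k)$, which tends to zero. By (7), each of $\|x^{k+1}-x^k\|^2$, $\|Au^k\|^2$, $\|Au^{k+1}\|^2$ and $\varphi(x^k)$ is $O(W_k)$. Lemma 1 then gives $\|u^k\|^2+\|y^k\|^2=O(W_k)$. So $E_k\le CW_k$ for some $C>1$ and all large $k$, and (6) gives $E_{k+1}\le(1-1/C)E_k$. ∎

The following consequence gives a condition that does not involve the solution.

**Corollary 9.** *For the data covered by Theorem 8, conclusion (a) holds whenever*
$$\sum_{i\in I}w_i<\frac4{2+\gamma}\qquad\text{for every set }I\text{ of at most }m\text{ blocks}.$$

*Proof.* The set $I=\{i:H_i\ne0\}$ has at most $m$ elements. For $h\in H$, the Cauchy–Schwarz inequality gives $\|Ah\|^2\le(\sum_{i\in I}w_i)\|h\|_D^2$. ∎

By comparison, (3) implies $\sum_{i=1}^pw_i\le\operatorname{tr}(AD^{-1}A^T)<m/\theta$. It thus forces the average $w_i$ to zero as $p$ grows with $m$ fixed. Corollary 9 does not.

Structured problems often lie in the exceptional null set. In the polyhedral case no exception is needed.

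**Theorem 10.** *Let $f$ be polyhedral and let (1) be feasible and bounded. There is a KKT pair with $x^*\in\operatorname{ri}F$, where $F=\{\varphi=0\}$. Put $H=\operatorname{span}(F-F)$. For given $D$ and $\gamma$, the following are equivalent:*

*(a) $Q$ is positive definite on $H$;*

*(b) (2) converges globally for all sufficiently small $\beta$;*

*(c) (2) converges globally for some $\beta>0$.*

*Proof.* Write (1) as a linear program over the epigraph of $f$, and take a strictly complementary solution [18]. The minimizers of the Lagrangian over the epigraph form the face on which the inequalities with positive multipliers are active. The chosen solution satisfies all other inequalities strictly. Hence $x^*\in\operatorname{ri}F$.

Hoffman's bound [19] and boundedness give $\varphi(x)\ge\kappa\operatorname{dist}(x,F)^2$ on $\mathcal X$ for some $\kappa>0$. Thus $K^+\subset H$, and Theorem 4 shows that (a) implies (b). Clearly (b) implies (c).

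If (a) fails, take $0\ne h\in H$ with $Q(h)\le0$, scaled so that $x^*\pm h\in F$. Lemma 5 applies to this pair for every $\beta$, so (c) fails. ∎

**Remark 11.** For a linear program with finite box constraints, let $B$ be the set of variables that lie strictly between their bounds in some solution. For FPDM with a common parameter $r$, the condition of Theorem 10 is $\beta\|A_B\|^2/r<4/3$. Condition (3) has $\|A\|$ in place of $\|A_B\|$.

## 4. Applications

In this section $\gamma=1$, and the norm $\|\cdot\|$ of a matrix is its spectral norm.

### 4.1. Principal Component Pursuit

We take the noiseless two-block form [20] of the test problem in [1]. Let $M=L^*+S^*\in\mathbb R^{n\times n}$ with $L^*,S^*\ne0$, let $0<\rho\le1$, and consider

$$\min\ \|L\|_*+\rho\|S\|_1\qquad\text{s.t.}\quad L+S=M,\quad\|L\|\le R,\quad\|S\|_\infty\le R'.\tag{10}$$

The norms of $S$ are entrywise. We assume $\varrho:=\min\{R-\|L^*\|,\ R'-\|S^*\|_\infty\}>0$. The bounds only clip the output of the two shrinkage steps. Here $w_i=\beta/r_i$, and FPDM with $r_1=r_2=\beta$ is the direct Jacobian splitting.

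Let $d$ be the rank of $L^*$, and let $U,V\in\mathbb R^{n\times d}$ contain its singular vectors. Let $\nu$ be the largest row norm of $U$ and $V$. Let $\Omega$ be the support of $S^*$ and $\Gamma=\operatorname{sgn}S^*$. Define
$$T=\{UY_1^T+Y_2V^T\},\qquad H_1=\{UZV^T:Z=Z^T\}\subset T,\qquad c=\|P_\Omega P_{H_1}\|,$$
where $P$ denotes orthogonal projection. A *certificate with margin* $\eta\in(0,1]$ is a matrix $\Lambda^*$ with
$$P_T\Lambda^*=UV^T,\quad\|P_{T^\perp}\Lambda^*\|\le1-\eta,\quad P_\Omega\Lambda^*=\rho\Gamma,\quad\|P_{\Omega^c}\Lambda^*\|_\infty\le(1-\eta)\rho.$$
It is a multiplier for $(L^*,S^*)$. Finally, let $\omega(c)$ be the least eigenvalue of
$$\begin{pmatrix}r_1/\beta-3/4&-3c/4\\-3c/4&r_2/\beta-3/4\end{pmatrix}.$$
Then $\omega(c)>0$ exactly when
$$4r_1>3\beta\quad\text{and}\quad(4r_1-3\beta)(4r_2-3\beta)>9c^2\beta^2.\tag{11}$$

**Theorem 12.** *Suppose that a certificate with margin $\eta$ exists, and apply FPDM to (10).*

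*(a) If (11) holds, the method converges globally provided*
$$\beta<\beta_0:=\frac\eta R\min\Big\{\frac{2\omega(c)}9,\ \frac\rho{3\nu^2}\Big\}.$$
*If $c<1$, the primal limit is $(L^*,S^*)$.*

*(b) If (11) fails, there is a two-cycle.*

*(c) If $w=w_1+w_2>4/3$ and $\beta\varrho(3-4/w)\ge4$, there is a two-cycle.*

*Proof.* (a) The block gaps are $\varphi_1(L)=\|L\|_*-\langle\Lambda^*,L\rangle$ and
$$\varphi_2(S)=\rho\|S\|_1-\langle\Lambda^*,S\rangle\ge\eta\rho\|P_{\Omega^c}S\|_1.\tag{12}$$

Let $L=\sum_j\sigma_ju_jv_j^T$ be a singular value decomposition with $\sigma_j\le R$. Put $p_j=U^Tu_j$ and $q_j=V^Tv_j$. The certificate gives
$$\begin{aligned}1-u_j^T\Lambda^*v_j&\ge\tfrac12\|p_j-q_j\|^2+\tfrac\eta2\big(\|u_j-Up_j\|^2+\|v_j-Vq_j\|^2\big)\\&\ge\tfrac\eta2\big(\|u_j-Up_j\|^2+\|v_j-Vp_j\|^2\big).\end{aligned}$$
The matrix $L_0=\sum_j\sigma_jUp_jp_j^TV^T$ lies in $H_1$, and
$$L-L_0=\sum_j\sigma_j(u_j-Up_j)v_j^T+UU^T\sum_j\sigma_ju_j(v_j-Vp_j)^T.$$
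The two terms are orthogonal. Since $(u_j)$ and $(v_j)$ are orthonormal,
$$\|P_{H_1^\perp}L\|_F^2\le\sum_j\sigma_j^2\big(\|u_j-Up_j\|^2+\|v_j-Vp_j\|^2\big)\le\frac{2R}\eta\varphi_1(L).\tag{13}$$

Now let $h=(h_1,h_2)$ be the difference of two points $x,x'\in\mathcal X$. The matrix $P_{H_1}h_1$ equals $UZV^T$, where $Z$ is the symmetric part of $U^Th_1V$. Its entries are therefore at most $2R\nu^2$ in modulus. Hence
$$\langle h_1,h_2\rangle\le c\|h_1\|_F\|h_2\|_F+2R\nu^2\|P_{\Omega^c}h_2\|_1+\|P_{H_1^\perp}h_1\|_F\|h_2\|_F.$$
Write $\omega=\omega(c)$. Young's inequality, followed by (12) and (13), gives
$$\begin{aligned}Q(h)&\ge\frac\omega2\|h\|_F^2-\frac9{8\omega}\|P_{H_1^\perp}h_1\|_F^2-3R\nu^2\|P_{\Omega^c}h_2\|_1\\&\ge\frac\omega2\|h\|_F^2-\frac{\varphi(x)+\varphi(x')}{\beta_0}.\end{aligned}$$
This proves (7) for $\beta<\beta_0$, and Lemma 3 applies.

Every solution has $\varphi=0$, so by (12) and (13) it has $L\in H_1$ and $S$ supported on $\Omega$. If $c<1$, the equation $L+S=M$ then determines it.

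(b) The gap vanishes at $(L^*,S^*)\pm h$ for all small $h$ with $h_1\in H_1$ and $h_2$ supported on $\Omega$. Choose unit matrices in these two subspaces with inner product $c$. Since $\omega(c)\le0$, suitable multiples of them form a small $h\ne0$ with $Q(h)\le0$. Apply Lemma 5.

(c) Take $x_\pm=(L^*,S^*)\pm\frac\varrho w(w_1e_1e_1^T,\ w_2e_1e_1^T)\in\mathcal X$. Then
$$f(x_+)+f(x_-)-2f(x^*)\le2\varrho,\qquad Q(x_+-x_-)=-\varrho^2(3-4/w),$$
and Lemma 5 applies again. ∎

Parts (a) and (c) show that the order $1/R$ of the penalty bound is correct for fixed parameter ratios with $w>4/3$, as long as $\eta$, $\omega(c)$, $\rho/\nu^2$ and $\varrho/R$ stay bounded away from zero.

**Corollary 13.** *Fix $\alpha\in(0,1/4)$ and the ratios $r_i/\beta$, and let $\rho=1/\sqrt n$. Let $L^*$ be deterministic with $n\nu^4d\log n\to0$. Let the entries of $\Gamma$ be independent, equal to each of $\pm1$ with probability $\alpha/2$ and to $0$ otherwise. The magnitudes in $S^*$ are arbitrary. With probability tending to one as $n\to\infty$:*

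*(a) if $\omega(\sqrt\alpha)>0$, FPDM converges globally, with primal limit $(L^*,S^*)$, for all $\beta\le(1-2\sqrt\alpha)\,\omega(\sqrt\alpha)/(18R)$;*

*(b) if $\omega(\sqrt\alpha)<0$, it has a two-cycle for every $\beta>0$.*

*For the direct Jacobian splitting, (a) applies when $\alpha<1/9$, and (b) applies when $1/9<\alpha<1/4$.*

In the usual notation $\nu^2=\mu d/n$, the hypothesis on $L^*$ is $\mu^2d^3\log n=o(n)$.

*Proof.* Let $\Xi=\mathbf 1_\Omega-\alpha\mathbf 1\mathbf 1^T$. The following hold with probability tending to one:

- $\|P_TP_\Omega P_T-\alpha P_T\|=O(\nu\sqrt{\log n})$, by [21, Theorem 4.1];
- $\rho\|\Gamma\|\le2\sqrt\alpha+o(1)$ and $\|\Xi\|=O(\sqrt n)$, by [22];
- all entries of $\Gamma^TU$ and $\Gamma V$ are $O(\sqrt{\log n})$, by Hoeffding's inequality.

Since $0\ne H_1\subset T$, the first bound gives $c^2=\alpha+o(1)$. It remains to construct a certificate, which we do by least squares.

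Put $Z=UV^T-\rho P_T\Gamma$, so that $\|Z\|_F=O(\sqrt d)$. By the first bound, there is $X\in T$ with $P_TP_{\Omega^c}X=Z$, and
$$\|X-Z/(1-\alpha)\|_F=O(\nu\sqrt{d\log n}).$$
For any matrix $Y$,
$$P_TY=U(Y^TU)^T+\big((I-UU^T)YV\big)V^T.$$
Apply this to $UV^T$, to $\rho\Gamma$ and to $X-Z/(1-\alpha)$, and use $\rho\le\nu$. We obtain $X=UY_1^T+Y_2V^T$, where all rows of $Y_1$ and $Y_2$ have norm $O(\nu\sqrt{d\log n})$. Thus
$$\|X\|_\infty=O(\nu^2\sqrt{d\log n})=o(\rho).$$
The entrywise product $\Xi\circ(UY_1^T)$ has spectral norm at most $\|\Xi\|$ times the largest row norms of $U$ and $Y_1$. The same bound holds for the other term of $X$, so $\|\Xi\circ X\|=o(1)$.

The matrix $\Lambda^*=\rho\Gamma+P_{\Omega^c}X$ satisfies the two equations of a certificate, and
$$P_{T^\perp}\Lambda^*=P_{T^\perp}(\rho\Gamma-\Xi\circ X).$$
It therefore has margin $\eta=(1-2\sqrt\alpha)/2$ for large $n$. Since $\rho/\nu^2\to\infty$, Theorem 12 gives (a) and (b). For $r_1=r_2=\beta$ we have $\omega(\sqrt\alpha)=(1-3\sqrt\alpha)/4$. ∎

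**Remark 14.** Global convergence needs a bound on the domain. Without the bounds in (10), the pair $(L^k+S^k-M,\ \lambda^k/\beta)$ follows a linear recursion with bounded forcing, because both norms have bounded subgradients. Its characteristic polynomial is $z^2-2(1-w)z+(1-w)$. For $w>4/3$ this has a root below $-1$, so some starting points give unbounded iterates.

### 4.2. Basis Pursuit

The last result shows that parameters outside (3) can be much faster. Apply FPDM to
$$\min\ \|x\|_1\qquad\text{s.t.}\quad Ax=b,$$
with one block per coordinate, a common ratio $a=\beta/r$, and $(x^0,\lambda^0)=0$. Write $\bar x^K=K^{-1}\sum_{k=1}^Kx^k$.

**Theorem 15.** *For each $a\in(0,4/3)$ there is a constant $C$ with the following property. Let $x^*\ne0$ be fixed with at most $s$ nonzero entries. Let $A$ have independent $\mathcal N(0,1/m)$ entries, where $Cs\log N\le m\le N$, and let $b=Ax^*$. With probability at least $1-1/N$:*

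*(a) For every $\beta\le\sqrt s/\|x^*\|$, we have $x^k\to x^*$ and*
$$\|\bar x^K-x^*\|\le\frac{C\sqrt s}{\beta K}.$$
*At the largest such $\beta$, the relative error is at most $C/K$.*

*(b) If $a$ is replaced by any $a'>0$ with $a'\|A\|^2\le4/3$, then for every $\beta>0$ and $K\le\frac14\sqrt{N/m}$, both $x^K$ and $\bar x^K$ have relative error at least $1/2$.*

*Proof.* Choose $\delta\in(0,1/8]$ with
$$\varepsilon:=1/a-\tfrac34(1+\delta)^5>0,\qquad192\,\delta\,(4+1/a)<1.$$
Let $s'=\lceil s/\delta^2\rceil$ and $I=\operatorname{supp}x^*$. For large $C$, two events hold with the stated probability.

- For all $s'$-sparse $h$, $(1-\delta)\|h\|\le\|Ah\|\le(1+\delta)\|h\|$. This is the restricted isometry property of Gaussian matrices [23, Chapter 9].
- The vector $\lambda^*=A_I(A_I^TA_I)^{-1}\operatorname{sgn}x_I^*$ satisfies $\|\lambda^*\|\le2\sqrt s$ and $\|A_{I^c}^T\lambda^*\|_\infty\le1/2$. This follows from the first event and a Gaussian union bound, since $\lambda^*$ is independent of $A_{I^c}$.

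Thus $(x^*,\lambda^*)$ is a KKT pair, $\varphi(0)=0$, and $\varphi(x)\ge\frac12\|x_{I^c}\|_1$.

(a) Let $h=x-x'$ and $\Phi=\varphi(x)+\varphi(x')$. Split $h$ into groups of $s'$ entries in order of decreasing modulus. The norms of all groups after the first sum to at most
$$\|h\|_1/\sqrt{s'}\le\delta\|h\|+2\delta\Phi/\sqrt s.$$
Applying the isometry bounds to each group gives
$$\|Ah\|\le(1+\delta)^2\|h\|+4\delta\Phi/\sqrt s,\qquad\|h\|\le4\|Ah\|+2\Phi/\sqrt s.\tag{14}$$
The first inequality and Young's inequality imply $Q(h)\ge\varepsilon\|h\|^2-24\delta\Phi^2/s$. On the convex set $\mathcal C=\{\varphi\le s/(96\delta\beta)\}$ we therefore have
$$W(x,x')\ge\varepsilon\|h\|^2+\tfrac14\|A(x+x')-2b\|^2+\Phi/(2\beta).$$

Run (2) with the additional constraint $x\in\mathcal C$. Lemma 3 gives convergence, and $E_k\le E_0\le(4+1/a)s/\beta^2$. Hence
$$\varphi(x^k)\le2\beta E_0<s/(96\delta\beta).$$
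The added constraint is never active, so this run coincides with the original one. By the second inequality in (14), $x^*$ is the only solution.

Summing (6) gives $\varphi(\bar x^K)\le2\beta E_0/K$. Also
$$\|A\bar x^K-b\|=\frac{\|\lambda^K\|}{\beta K}\le\frac{2\sqrt s/\beta+\sqrt{E_0}}K.$$
The second inequality in (14) now gives the rate.

(b) Here $Q\ge0$ everywhere. Apply Lemma 2 to the increments
$$u=x^{k+1}-x^k,\qquad y=(\lambda^{k+1}-\lambda^k)/\beta=b-Ax^{k+1}.$$
By the monotonicity of $\partial f$, $\mathcal V(u,y)$ is nonincreasing in $k$. It is also at least $\|y\|^2$. Since $\|x^1\|\le a'\|A\|\|b\|$, its initial value is at most $9\|b\|^2$. Thus $\|Ax^k-b\|\le3\|b\|$ for all $k$, and
$$\|\lambda^k/\beta-(Ax^k-b)\|\le3(k+1)\|b\|.$$
Soft thresholding does not increase any coordinate in modulus, so
$$\|x_I^{k+1}\|\le\|x_I^k\|+3a'(k+1)\|A_I\|\|b\|.$$
Since $\|A_I\|\|b\|\le\frac43\|x^*\|$, we get $\|x_I^k\|\le4a'k^2\|x^*\|$.

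Finally, $\|A\|^2\ge\|A\|_F^2/m\ge2N/(3m)$, so $a'\le2m/N$. Hence $\|x_I^k\|\le\frac12\|x^*\|$ for all $k\le\frac14\sqrt{N/m}$. This proves the claim for the iterates and their averages. ∎

## 5. Conclusions

For bounded problems and small penalties, the threshold of the parallel decomposition methods is set by the directions in which the Lagrangian is flat. The description is exact for all polyhedral problems, and exact up to the boundary for almost all data with any convex objective. It gives the transition at corruption density $1/9$ for the random pursuit model of Corollary 13. The same energy estimate gives an unbounded saving in iterations for sparse Gaussian basis pursuit.

The general bound $\beta_0$ is not explicit, and we have not determined the range at a prescribed intermediate penalty. The noisy, nonnegative formulation tested in [1] is not covered by Theorem 12.
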